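# Local and global fit in nonparametric multivariate mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Call a distribution a $p$-mixture if it is a mixture of at most $p$ distributions, each with independent coordinates. Suppose that every $\ell$-variate marginal of a $k$-variate distribution is a $p$-mixture, with proportions and components that may change from one marginal to another. We ask whether a single $k$-variate $p$-mixture must have all these marginals. For $p,\ell\geqslant2$ we show that this is so, for all $k$ and all distributions, if and only if $\ell\geqslant\lfloor(p+2)^2/4\rfloor$. No linear independence or genericity is assumed. If a distribution needs exactly $p$ subpopulations, then so does one of its marginals of dimension at most $\lfloor(p+1)^2/4\rfloor$, and this bound too is sharp. At and above the threshold the result is stable: if each marginal distribution function is within $\delta$ of its own $p$-mixture, then the error of the best common fit is at most $2\delta^\alpha$. The exponent $\alpha>0$, which we do not evaluate, depends on $p$ and $\ell$ but not on $k$.

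*Some key words:* Goodness of fit; Helly-type theorem; Independent marginals; Latent class model; Nonnegative tensor rank; Number of components.

## 1. INTRODUCTION

Suppose that $k$ measurements are made on each member of a population, and that we hope to explain their dependence by dividing the population into $p$ classes, within each of which the measurements are independent. Hall et al. (2005) proposed recovering the classes, without parametric assumptions, from low-dimensional marginal distributions. Each marginal obeys a mixture model of its own, which they called a submodel. Their method solves the submodels on the understanding that the full problem has a solution.

Here we ask whether the submodels can certify that a common solution exists. If each $\ell$-variate submodel can be solved separately, can they all be solved at once? The matter would be simple if every submodel were identifiable, for then overlapping solutions would have to agree. However, classes may coincide in some coordinates, or be linearly dependent, and then a marginal can have many unrelated solutions.

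We shall show that the answer is yes, whatever the value of $k$, exactly when $\ell$ is at least
$$
\ell_p=\lfloor(p+2)^2/4\rfloor ,
$$
the trivial case $\ell=1$ being set aside. Thus $\ell_p=4,6,9,12,16,20$ for $p=2,\ldots,7$. Quadratic growth may be unexpected, since a $p$-mixture is determined among $p$-mixtures by its $(2p-1)$-variate marginals. It has a consequence for counting classes: a population may need $p$ classes although every set of fewer than $\ell_{p-1}$ measurements can be explained by $p-1$. We also prove an approximate version of the result, uniformly in $k$. This gives a test of simultaneous fit that requires only fits in dimension $\ell$.

The proof is constructive. It selects at most $\ell_p$ coordinates, and shows that any solution of that one submodel extends to all other coordinates by a linear formula. The selected coordinates fall into $p+2-s$ blocks, each of size at most $s$, and $\ell_p$ is the largest possible value of $s(p+2-s)$.

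Earlier work on identifiability, including that of Hall & Zhou (2003), Allman et al. (2009) and Kargas et al. (2018), assumes that the global model is true. Kasahara & Shimotsu (2014) and Kwon & Mbakop (2021) identified the number of classes from bivariate distributions under linear independence conditions, without which their methods give lower bounds. The closest analogue of our question is in Gaussian factor analysis. Drton & Xiao (2010) showed that the one- and two-factor models can be checked on four and six variables respectively, and Draisma (2010) proved finiteness, without a bound, for the algebraic closure of the general model. Draisma & Kuttler (2014) and Draisma & Eggermont (2015) proved finiteness theorems for tensors of bounded border rank. Those theorems do not involve positivity, and they use arbitrary contractions, which include conditioning as well as marginalisation. Positivity can destroy such properties: Moitra (2016) showed that nonnegative matrix rank cannot be certified by a bounded number of rows. We know of no published finite threshold for the present problem with general $p$.

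Several of our tools are borrowed. The use of commuting matrices in latent class analysis goes back to Anderson (1954), and the way we derive them from maximal rank is the flat-extension idea of Curto & Fialkow (1996). Dimension counts of the kind in Lemma 1 appear in Chen & Moitra (2019) and Lovitz & Petrov (2023), and Wang & Yuan (2026) used related counts to certify that a given nonnegative decomposition is minimal. The algebra in Step 3 of our proof is a form of the centroid of a tensor (Brooksbank et al., 2020).

## 2. DETERMINISTIC RECONSTRUCTION FROM SUBMODELS

### 2·1. *Joining the submodels*

Let $X=(X_1,\ldots,X_k)$ have distribution function $\Phi$. We call $\Phi$ a $p$-mixture if
$$
\Phi=\sum_{j=1}^p\pi_j\prod_{i=1}^kF_{ji},\tag{2·1}
$$
where the $\pi_j$ are nonnegative and sum to 1, and the $F_{ji}$ are arbitrary univariate distribution functions. For $S\subseteq\{1,\ldots,k\}$ let $\Phi_S$ be the corresponding marginal. The submodel for $S$, taken by itself, is
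$$
\Phi_S=\sum_{j=1}^p\pi_j^S\prod_{i\in S}F_{ji}^S.\tag{2·2}
$$
Say that $\Phi$ *fits locally* at order $\ell\leqslant k$ if (2·2) has a solution for each $S$ of size $\ell$. Say that it *fits globally* at order $\ell$ if the solutions can be chosen with $\pi_j^S$ and $F_{ji}^S$ not depending on $S$.

**THEOREM 1.** *Let $p\geqslant2$.*

(a) *If $\ell\geqslant\ell_p$ and $\Phi$ fits locally at order $\ell$, then it fits globally at order $\ell$. More precisely, there is a set $S_0$ of at most $\ell_p$ coordinates such that every solution of* (2·2) *for $S_0$, with classes of zero weight discarded, extends to a global solution by*
$$
F_{ji}(x)=E\{w_jI(X_i\leqslant x)\}\quad(i\notin S_0).\tag{2·3}
$$
*Here $w_j$ is a bounded function of at most $2p-2$ of the coordinates in $S_0$, and does not depend on $i$.*

(b) *If $2\leqslant\ell<\ell_p$ then, for some $k$, there is an absolutely continuous $\Phi$ that fits locally but not globally at order $\ell$.*

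Part (a) is proved in the Appendix, and part (b) in § 4. The proof of (a) uses only the fact that the $\Phi_S$ agree where they overlap, so the existence of a joint distribution $\Phi$ need not be assumed. It also allows each $X_i$ to take values in any measurable space, and therefore covers independence in given blocks.

We shall use the following known fact, which is contained in Lemma 1 of the Appendix:
$$
\text{a $q$-mixture and a $q'$-mixture are equal if their marginals agree up to dimension $q+q'-1$.}\tag{2·4}
$$
Since $\ell_p\geqslant2p$, all global solutions in Theorem 1(a) define the same $k$-variate distribution, $\Phi^*$ say. One cannot conclude that $\Phi^*=\Phi$, because $\ell$-wise independence does not imply independence. By (2·4), equality does hold if $\Phi$ is known to be an $(\ell-p+1)$-mixture.

### 2·2. *The number of subpopulations*

Let $r(\Phi)$ be the least $p$ for which $\Phi$ is a $p$-mixture. For a contingency table this is its nonnegative rank. Clearly $r(\Phi_S)\leqslant r(\Phi)$.

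**THEOREM 2.** *Let $p\geqslant2$. If $r(\Phi)=p$, then $r(\Phi_S)=p$ for some $S$ with $|S|\leqslant\lfloor(p+1)^2/4\rfloor$. Conversely, there is a distribution of dimension $\lfloor(p+1)^2/4\rfloor$, with a smooth positive density, such that $r(\Phi)=p$ and $r(\Phi_S)<p$ for every proper subset $S$.*

To obtain the first assertion, put $\ell=\ell_{p-1}$; we may assume that $k>\ell$. If every $\ell$-variate marginal were a $(p-1)$-mixture, then one $(p-1)$-mixture would have all these marginals. This is trivial for $p=2$, and follows from Theorem 1 otherwise. As $\ell\geqslant2p-2$, that mixture would equal $\Phi$ by (2·4), a contradiction. The converse is proved in § 4·1.

### 2·3. *The case $p=2$*

For two classes, Hall et al. (2005) estimated $\pi_1$ by averaging an equation over triples of coordinates. Every triple may satisfy the model exactly and yet give a different answer. For example, take four binary variables with
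$$
E(X_i)=\tfrac12,\quad E(X_{i_1}X_{i_2})=\tfrac13,\quad E\Big(\prod_{i\in S}X_i\Big)=\tfrac14+\varepsilon_S\quad(|S|=3),
$$
where the $\varepsilon_S$ are small. Each triple is a 2-mixture, as is shown in § 4·2. Its covariances are $1/12$ and its mixed third central moment is $\varepsilon_S$, so any solution of (2·2) has
$$
\frac{(1-2\pi_1^S)^2}{\pi_1^S(1-\pi_1^S)}=12^3\varepsilon_S^2 .
$$
There is no common solution unless the $|\varepsilon_S|$ are equal. Theorem 1 says that checking each set of four coordinates excludes this and every other obstruction.

## 3. APPROXIMATE FIT

### 3·1. *A bound that is free of dimension*

Let $\|\cdot\|$ denote the supremum norm, and put
$$
\delta_{\rm loc}(\Phi)=\max_{|S|=\ell}\,\inf_G\|\Phi_S-G_S\|,\qquad
\delta_{\rm glob}(\Phi)=\inf_G\,\max_{|S|=\ell}\|\Phi_S-G_S\|,
$$
the infima being over $p$-mixtures $G$. The first quantity involves separate problems in dimension $\ell$, and the second involves one problem in dimension $k$. One might expect errors to accumulate as more submodels are joined. The next theorem, proved in the Appendix, bounds them independently of $k$.

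**THEOREM 3.** *Let $p\geqslant2$ and $\ell\geqslant\ell_p$. There exists $\alpha=\alpha(p,\ell)>0$ such that, for every $k\geqslant\ell$ and every $k$-variate distribution $\Phi$,*
$$
\delta_{\rm loc}(\Phi)\leqslant\delta_{\rm glob}(\Phi)\leqslant2\,\delta_{\rm loc}(\Phi)^\alpha .
$$

No lower bound is required on the mixing proportions or on the separation between classes. The proof is by contradiction, and does not supply a value for $\alpha$.

### 3·2. *A test based on separate fits*

Let $\hat\Phi$ be the empirical distribution function of $n$ independent observations from $\Phi$. Kiefer (1961) showed that there is a constant $C$, depending only on $\ell$, such that $\mathrm{pr}(\|\hat\Phi_S-\Phi_S\|>x)\leqslant C\exp(-nx^2)$ for all $x>0$ and $|S|=\ell$. Given $0<\gamma<1$, put
$$
\tau=\{n^{-1}\log(Ck^\ell/\gamma)\}^{1/2},
$$
and reject the model if $\delta_{\rm loc}(\hat\Phi)>\tau$. With probability at least $1-\gamma$,
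$$
|\delta_{\rm loc}(\hat\Phi)-\delta_{\rm loc}(\Phi)|\leqslant\max_{|S|=\ell}\|\hat\Phi_S-\Phi_S\|\leqslant\tau .
$$
The test therefore has level $\gamma$. If $\ell\geqslant\ell_p$ then, by Theorem 3, it has power at least $1-\gamma$ whenever $\delta_{\rm glob}(\Phi)>2(2\tau)^\alpha$. For fixed $p$, $\ell$ and $\gamma$ this separation tends to zero as long as $\log k=o(n)$. If $2\leqslant\ell<\ell_p$, the distributions in Theorem 1(b) are rejected with probability at most $\gamma$, however large the sample.

## 4. EXAMPLES SHOWING SHARPNESS

### 4·1. *Mutually exclusive groups of symptoms*

Divide $k=bc$ binary coordinates into $b\geqslant1$ groups of size $c\geqslant2$. Let $C_v$ be the set of points of $\{0,1\}^k$ that vanish outside group $v$, and let $\mu_v$ be counting measure on $C_v$. Write $e$ for unit mass at the origin, and take $\Phi$ proportional to
$$
\mu=\mu_1+\ldots+\mu_b-e .
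$$
Thus no individual has symptoms from two groups, each possible nonzero pattern has weight 1, and the zero pattern has weight $b-1$. We claim that
$$
r(\Phi)=b+c-1,\qquad r(\Phi_S)\leqslant b+c-2\quad(|S|<k).\tag{4·1}
$$

For the upper bounds, let $e_0$ and $e_1$ be unit masses at 0 and 1. For $0\leqslant\theta\leqslant1$,
$$
(e_0+e_1)^{\otimes d}-(\theta e_0)^{\otimes d}
=\sum_{a=1}^d(\theta e_0)^{\otimes(a-1)}\otimes\{(1-\theta)e_0+e_1\}\otimes(e_0+e_1)^{\otimes(d-a)} .\tag{4·2}
$$
Taking $d=c$ and $\theta=1$ expresses $\mu_1-e$ as a sum of $c$ nonnegative product measures, so $r(\Phi)\leqslant b+c-1$. If a coordinate in group 1 is summed out, then $\mu_1-e$ becomes twice the left-hand side of (4·2), with $d=c-1$ and $\theta^{c-1}=\frac12$. This needs only $c-1$ terms, and the second part of (4·1) follows by symmetry.

For the lower bound, write $\mu$ as a sum of nonnegative product measures. The support of each term is a Cartesian product, and contains no point with symptoms from two groups. It therefore lies in a single $C_v$. Assign each term to such a group. The terms assigned to group $v$ sum to $\mu_v-\eta_ve$, where $\sum_v\eta_v=1$. Every group receives at least one term, and some group has $\eta_v>0$.

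Normalise the measure for that group, whose total mass is $z=2^c-\eta_v$. Any two of its $c$ coordinates then have covariance $2^{c-2}(z-2^c)/z^2<0$. If the group has $q$ terms, these covariances are the inner products of the centred vectors of class means, which lie in a Euclidean space of dimension $q-1$. Now $c$ vectors with pairwise negative inner products span at least $c-1$ dimensions. Hence $q\geqslant c$, and there are at least $b+c-1$ terms in all. This proves (4·1).

Choosing $b=\lfloor(p+1)/2\rfloor$ and $c=p+1-b$ gives $r(\Phi)=p$ and $k=\lfloor(p+1)^2/4\rfloor$. For instance, with three groups of three symptoms, give probability $1/23$ to each of the 21 nonzero patterns and $2/23$ to the zero pattern. Five classes are needed, but any eight of the symptoms can be explained by four.

To complete the proof of Theorem 2, add independent $N(0,\sigma^2)$ errors to the coordinates. This cannot increase any $r(\Phi_S)$. If it reduced $r(\Phi)$ along a sequence $\sigma\to0$, then dichotomising at $\frac12$ would exhibit $\Phi$ as a limit of $(p-1)$-mixtures on $\{0,1\}^k$. These form a compact set, so that is impossible.

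### 4·2. *Local solutions that cannot be joined*

We now prove Theorem 1(b). If $2p\leqslant\ell<\ell_p$, use the binary example above with $r(\Phi)=p+1$ and $k=\ell_p$. It fits locally. A $p$-mixture with the same $\ell$-variate marginals would equal $\Phi$ by (2·4), so it does not fit globally.

If $2\leqslant\ell\leqslant2p-1$, start with $k$ Bernoulli trials whose common success probability is uniform on $[0,1]$. All cell probabilities are positive. We may therefore change the moments $E(\prod_{i\in S}X_i)$, for $|S|=\ell$, by arbitrary small amounts $\varepsilon_S$, leaving the other product moments fixed.

The marginal on $S$ is then a mixture of sequences of Bernoulli trials. Its mixing density is 1 plus a small multiple of the Legendre polynomial of degree $\ell$ on $[0,1]$. Gaussian quadrature replaces this density by a $p$-point distribution with the same first $2p-1$ moments, so $\Phi$ fits locally. On the other hand, the moments of binary $p$-mixtures are polynomials in $kp+p-1$ parameters. Once $k$ is so large that $\binom k\ell>kp+p-1$, almost no choice of the $\varepsilon_S$ gives a global fit.

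In either case, adding independent uniform variables on $(0,1)$ to the coordinates makes $\Phi$ absolutely continuous. This operation is reversed by taking integer parts, and both operations send $p$-mixtures to $p$-mixtures. Local and global fit are therefore unchanged.

## APPENDIX

### *Technical details*

*Algebraic form of Theorem* 1(a). For use in Theorem 3 we work over an arbitrary ordered field $K$, with a possibly infinite set $\mathcal I$ of coordinates. For $i\in\mathcal I$ let $\mathcal F_i$ be a vector space of $K$-valued functions of the $i$th coordinate, containing the constants. For $S\subseteq\mathcal I$ let $\mathcal F_S$ be the span of finite products of such functions, taken from distinct coordinates in $S$. It is the tensor product of these spaces, and $\mathcal F_\emptyset=K$.

A *state* on $\mathcal F_i$ is a linear functional $Q$ with $Q1=1$, and with $Qh\geqslant0$ whenever $h\geqslant0$. A *product state* is a tensor product of states. A *representation* of a functional on $\mathcal F_S$ is an expression $\sum_{j\leqslant q}\pi_jQ_j$, where $q\leqslant p$, the $Q_j$ are product states, and the $\pi_j$ are positive and sum to 1. We write 'on $S$' for 'on $\mathcal F_S$'.

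**PROPOSITION.** *Let $p\geqslant2$ and $\ell\geqslant\ell_p$. Suppose that a linear functional $E$ is given on each $S$ with $|S|\leqslant\ell$, consistently under restriction, and has a representation on each such $S$. Then there are sets $A_0\subseteq S_0$, with $|A_0|\leqslant2p-2$ and $|S_0|\leqslant\ell_p$, having the following property. For any representation $\sum\pi_jQ_j$ of $E$ on $S_0$, there exist $w_j\in\mathcal F_{A_0}$ such that $h\mapsto E(w_jh)$ is a state on $\mathcal F_i$ for every $i\notin S_0$. When $Q_j$ is extended by these states, $\sum\pi_jQ_j$ agrees with $E$ on every set of size at most $\ell$.*

Theorem 1(a) is the case where $K=\mathbb R$ and $\mathcal F_i$ consists of the bounded measurable functions. The states $h\mapsto E(w_jh)$ are then countably additive, because $w_j$ is bounded.

Given product states $Q_1,\ldots,Q_q$ on $S$, define, for $T\subseteq S$,
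$$
U_T=\{(Q_1h,\ldots,Q_qh):h\in\mathcal F_T\}\subseteq K^q .
$$
This space contains $(1,\ldots,1)$. For disjoint $T$ and $D$, the space $U_{T\cup D}$ is spanned by the entrywise products of vectors from $U_T$ and $U_D$. Hence, whenever $T\subseteq T'$ and $D\cap T'=\emptyset$,
$$
U_{T\cup D}=U_T\quad\text{implies}\quad U_{T'\cup D}=U_{T'} .\tag{A1}
$$

**LEMMA 1.** *Suppose that mixtures $\sum_{j\leqslant q}\pi_jQ_j$ and $\sum_{j\leqslant q'}\pi'_jQ'_j$ of product states differ on a finite set $S$, but agree on $S\setminus\{i\}$ for each $i$ in $T\subseteq S$. Form the spaces $U$ from the combined list of $q+q'$ states. Then $U_{R\cup\{i\}}\ne U_R$ whenever $i\in T$ and $R\subseteq S\setminus\{i\}$. In particular, $|T|+\dim U_{S\setminus T}\leqslant q+q'$.*

*Proof.* The vector $(\pi,-\pi')$ annihilates $U_{S\setminus\{i\}}$ but not $U_S$, so the first assertion follows from (A1). For the second, add the elements of $T$ to $S\setminus T$ one at a time. □

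Taking $S=T$ to be a minimal set of disagreement gives (2·4).

*Proof of the Proposition.* For every integer $s$ we have $s(p+2-s)\leqslant\ell_p$. In particular,
$$
\ell\geqslant2p,\qquad\ell\geqslant3p-3 .\tag{A2}
$$

*Step* 1: *A pair of sets of maximal rank.* For disjoint $A$ and $B$ with $|A\cup B|\leqslant\ell$, consider the bilinear form $E(\phi\psi)$ on $\mathcal F_A\times\mathcal F_B$. Under any representation it depends on $\phi$ and $\psi$ only through their images in $U_A$ and $U_B$, so its rank is at most $p$. Let $m$ be the largest rank that occurs. Among pairs of rank $m$, choose one with $|A|+|B|$ least, and label it so that $|A|\leqslant|B|$. Put $A_0=A\cup B$ and $J=\mathcal I\setminus A_0$.

For every representation of $E$ on $A_0$,
$$
\dim U_T\geqslant|T|+1\quad\text{if }T\subseteq A\text{ or }T\subseteq B.\tag{A3}
$$
Otherwise, on building up $T$ one coordinate at a time, some coordinate would fail to raise the dimension. By (A1) it could be deleted from $A$ or $B$ without lowering the rank. It follows from (A3) that $|A|\leqslant|B|\leqslant p-1$. Call a set *anchored* if it contains $A_0$ and has at most $\ell$ elements.

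*Step* 2: *Commuting matrices.* Choose column vectors $f\in\mathcal F_A^m$ and $g\in\mathcal F_B^m$ with $E(fg^{\rm T})=\mathrm{Id}$. Put $u(\phi)=E(\phi g)$ for $\phi\in\mathcal F_A$, and $v(\psi)=E(f\psi)$ for $\psi\in\mathcal F_B$. Both maps are onto $K^m$.

Let $A'\supseteq A$ and $B'\supseteq B$ be disjoint, with anchored union, and let $\xi\in\mathcal F_{A'}$ and $\eta\in\mathcal F_{B'}$. By maximality of $m$, the matrix of expected products of $(f,\xi)$ with $(g,\eta)$ is singular. Therefore
$$
E(\xi\eta)=E(\xi g)^{\rm T}E(f\eta).\tag{A4}
$$
For $h\in\mathcal F_T$, where $T\subseteq J$ and $A_0\cup T$ is anchored, put $M(h)=E(hfg^{\rm T})$. Applying (A4) gives
$$
E(\phi h\psi)=u(\phi)^{\rm T}M(h)v(\psi),\qquad M(hh')=M(h)M(h'),\tag{A5}
$$
where in the second identity $h$ and $h'$ involve disjoint subsets of $T$.

Since $|A_0|+2\leqslant2p\leqslant\ell$, matrices belonging to different coordinates of $J$ commute. We may therefore extend $M$ to a linear map on all of $\mathcal F_J$, by multiplying the matrices of the separate coordinates. Define a functional on $\mathcal I$ by
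$$
E^*(\phi h\psi)=u(\phi)^{\rm T}M(h)v(\psi)\quad(\phi\in\mathcal F_A,\ h\in\mathcal F_J,\ \psi\in\mathcal F_B).
$$
By (A5), $E^*=E$ on anchored sets. Steps 3 to 5 show that $E^*$ has the required representation, and Step 6 that it agrees with $E$ on the remaining sets.

For $T\subseteq J$ let $L_T=M(\mathcal F_T)$, and write $L_i=L_{\{i\}}$. For any representation on an anchored set containing $T$, and $h\in\mathcal F_T$,
$$
M(h)=\sum_j\pi_j(Q_jh)(Q_jf)(Q_jg)^{\rm T},\qquad\text{so that}\qquad\dim L_T\leqslant\dim U_T\leqslant p .\tag{A6}
$$

Every $T\subseteq J$ has a subset $C$ with $L_C=L_T$ and $|C|\leqslant\dim L_T-1$; we call this a *spanning set* for $T$. To find one, start from the empty set and add coordinates of $T$ for as long as some addition enlarges $L_C$. When the process stops, $L_CL_i\subseteq L_C$ for all $i\in T\setminus C$, and so $L_C=L_T$. The first coordinate added can be any $i\in T$ with $\dim L_i>1$.

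We claim that
$$
\dim L_J\leqslant p .\tag{A7}
$$
Suppose first that $|A|\leqslant p-2$. If (A7) failed, the process just described would reach a set $C$ with $|C|\leqslant p$ and $\dim L_C>p$. Then $|A_0\cup C|\leqslant3p-3\leqslant\ell$, contradicting (A6).

Suppose instead that $|A|=|B|=p-1$. By (A3), a representation on $A_0\cup\{i\}$ has $p$ terms and $U_A=U_B=K^p$, so $m=p$. Let $W$ be the square matrix with columns $Q_jf$. Then (A6) and $M(1)=\mathrm{Id}$ give $M(h)=W\,\mathrm{diag}(Q_jh)\,W^{-1}$ for $h\in\mathcal F_i$. Thus the matrices in $\bigcup_iL_i$ are diagonalisable over $K$ and all commute. They are simultaneously diagonalisable, which again gives (A7).

*Step* 3: *Choice of $S_0$.* Put
$$
s=\max(|B|,\ \dim L_J-1),\qquad t=p+2-s .
$$
Then $s\leqslant p-1$ and $t\geqslant3$. Let $S_1=A$, $S_2=B$ and $J_2=J$. For $a=3,\ldots,t$, let $S_a$ be a spanning set for $J_{a-1}$, and put $J_a=J_{a-1}\setminus S_a$. We call $S_1,\ldots,S_t$ the blocks; some may be empty. Each has at most $s$ elements, so their union $S_0$ has at most $st\leqslant\ell_p$ elements and is anchored. Its complement is $J_t$.

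Let $\mathcal A$ be the set of matrices $N\in L_J$ that commute with every element of $L_J$ and satisfy $NL_{S_a}\subseteq L_{S_a}$ for $3\leqslant a\leqslant t$. As $L_{S_3}=L_J$, this is a commutative algebra containing $\mathrm{Id}$. It contains $L_i$ for each $i\in J_t$. Indeed, $L_i$ commutes with $L_{S_3}$ because $i\notin S_3$, and $L_iL_{S_a}\subseteq L_{J_{a-1}}=L_{S_a}$ because $i\in J_{a-1}\setminus S_a$.

For $N\in\mathcal A$ define
$$
E_N(\phi h\psi)=u(\phi)^{\rm T}NM(h)v(\psi),
$$
so that $E_{\rm Id}=E^*$. Every block $D$ can absorb $N$, in the following sense. For $\xi\in\mathcal F_D$ there exists $\xi^N\in\mathcal F_D$ such that
$$
E_{N'}(\xi^N\eta)=E_{N'N}(\xi\eta)\quad(N'\in\mathcal A,\ \eta\in\mathcal F_{S_0\setminus D}).\tag{A8}
$$
To see this, solve $u(\xi^N)^{\rm T}=u(\xi)^{\rm T}N$ for the block $A$, solve $v(\xi^N)=Nv(\xi)$ for the block $B$, and solve $M(\xi^N)=NM(\xi)$ for any other block.

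*Step* 4: *Extending a representation.* Take any representation $\sum_{j\leqslant q}\pi_jQ_j$ of $E$ on $S_0$. We show that there are algebra homomorphisms $\chi_j:\mathcal A\to K$, with $\chi_j(\mathrm{Id})=1$, such that
$$
E_N=\sum_j\pi_j\chi_j(N)Q_j\quad\text{on }S_0\quad(N\in\mathcal A).\tag{A9}
$$

By (A3) or (A6), one of $U_{S_2}$ and $U_{S_3}$ has dimension at least $s+1$. Begin with that block, and adjoin the other $t-1=p+1-s$ blocks one at a time. The dimension of $U$ can increase at most $p-s-1$ times. Hence at least two blocks, $D$ and $D'$ say, fail to increase it. Put $R=S_0\setminus(D\cup D')$. Applying (A1) to the later of these blocks and then to the earlier gives $U_R=U_{S_0}$.

It follows that $U_R$ is closed under multiplication by $U_{D\cup D'}$, and so contains the algebra that $U_{D\cup D'}$ generates. Call $j$ and $j'$ equivalent if $Q_j$ and $Q_{j'}$ agree on $D\cup D'$. The algebra just mentioned contains the indicator vector of each equivalence class. Divide the indicator of the class of $j$ by the total weight of that class, which is positive, and let $\zeta_j\in\mathcal F_R$ have the resulting vector as its image. Then
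$$
E(\zeta_j\xi\xi')=(Q_j\xi)(Q_j\xi')\quad(\xi\in\mathcal F_D,\ \xi'\in\mathcal F_{D'}).\tag{A10}
$$

Define $\chi_j(N)=E_N(\zeta_j)$, which is linear in $N$ and equals 1 at $\mathrm{Id}$. Let $\omega\in\mathcal F_{D'}$ be obtained by absorbing $N$ into the constant function 1 on $D'$. By (A8) and (A10), $\chi_j(N)=Q_j\omega$. Absorbing $N$ first into $D$ and then into $D'$, we find that
$$
Q_j\xi^N=E(\zeta_j\xi^N)=E_N(\zeta_j\xi)=E(\zeta_j\xi\omega)=\chi_j(N)Q_j\xi\quad(\xi\in\mathcal F_D).\tag{A11}
$$
For $\eta\in\mathcal F_{S_0\setminus D}$ this gives $E_N(\xi\eta)=E(\xi^N\eta)=\sum_j\pi_j\chi_j(N)Q_j(\xi\eta)$, which is (A9). Finally, with $1^N\in\mathcal F_D$, (A8) and two applications of (A11) give
$$
\chi_j(N'N)=E_{N'}(\zeta_j1^N)=\chi_j(N')Q_j1^N=\chi_j(N')\chi_j(N).
$$

Now let $\xi\in\mathcal F_{S_0}$, and let $h_i\in\mathcal F_i$ for finitely many $i\in J_t$. Taking $N=\prod_iM(h_i)$ in (A9) yields
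$$
E^*\Big(\xi\prod_ih_i\Big)=\sum_j\pi_j(Q_j\xi)\prod_i\chi_j\{M(h_i)\} .\tag{A12}
$$
Extend $\chi_j$ linearly to all $m\times m$ matrices. Since $M(h_i)=E(h_ifg^{\rm T})$, we have $\chi_j\{M(h_i)\}=E(w_jh_i)$, where $w_j\in\mathcal F_{A_0}$ is a fixed linear combination of the entries of $fg^{\rm T}$.

*Step* 5: *Positivity.* Let $i\in J_t$, let $h\in\mathcal F_i$ be nonnegative, and put $N=M(h)$. We must show that $\chi_j(N)\geqslant0$. If $\dim L_i=1$, then (A5) shows that $N=E(h)\,\mathrm{Id}$, and the claim is clear.

Otherwise, replace $S_t$ by a spanning set for $J_{t-1}$ that contains $i$. This changes neither $L_{S_t}$ nor $\mathcal A$. Step 4 therefore applies to any representation $\sum\pi_j'Q_j'$ on the new union of blocks, and gives homomorphisms $\chi_j'$. For any polynomial $P$, the two versions of (A9) show that
$$
\sum_j\pi_jP\{\chi_j(N)\}^2\chi_j(N)=E_{P(N)^2N}(1)=E_{P(N)^2}(h)=\sum_j\pi_j'P\{\chi_j'(N)\}^2Q_j'h\geqslant0 .
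$$
If some $\chi_j(N)$ were negative, we could choose $P$ equal to 1 at the negative values among the $\chi_j(N)$, and to 0 at the others. The left-hand side would then be negative. Hence each $h\mapsto E(w_jh)$ is a state, and (A12) is a representation of $E^*$.

*Step* 6: *Agreement on all sets of size at most $\ell$.* We begin with sets containing $A$. Suppose that $E$ and $E^*$ differ on such a set, and take a minimal one,
$$
T=A\cup B_0\cup\{i_1,\ldots,i_d\},
$$
where $B_0\subseteq B$ and $i_1,\ldots,i_d\in J$. Let $\sum_{j\leqslant q'}\pi_j'Q_j'$ represent $E$ on $T$. For $0\leqslant c\leqslant d$, let $V_c\subseteq K^{q'}\times K^m$ be the image of $\mathcal F_{A\cup\{i_1,\ldots,i_c\}}$ under the linear map
$$
\phi h\mapsto\big(\{Q_j'(\phi h)\}_{j\leqslant q'},\ M(h)^{\rm T}u(\phi)\big).
$$
If such a function is multiplied by a function of the other coordinates of $T$, then its image in $V_c$ determines the values of both $E$ and $E^*$. If $V_c=V_{c-1}$, agreement on $T\setminus\{i_c\}$ would therefore imply agreement on $T$. Thus the $V_c$ increase strictly. Since $\dim V_0\geqslant m$, we obtain $d\leqslant p$.

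The set $T\cup B$ cannot be anchored, so $|A|+|B|+d>\ell$. By (A2) this forces
$$
|A|=|B|=p-1,\quad d=p,\quad\ell=3p-3,\quad p\geqslant3,\quad B_0\ne B .
$$
Choose $B'$ with $B_0\subseteq B'\subset B$ and $|B'|=p-2$. The set $T'=T\cup B'$ has $\ell$ elements, and $E$ and $E^*$ differ on it. They agree on each $T'\setminus\{i_c\}$, because its union with $B$ is anchored.

Apply Lemma 1 to representations of $E$ and $E^*$ on $T'$. Together with (A3), it shows that, for the combined list,
$$
\dim U_{A\cup\{i_1,\ldots,i_{p-1}\}}\geqslant2p-1,\qquad\dim U_{B'}\geqslant2 .
$$
Agreement on $T'\setminus\{i_p\}$ makes these two spaces orthogonal under the diagonal bilinear form whose entries are the weights of one representation and the negated weights of the other. This form is nondegenerate, so the two dimensions sum to at most $2p$, a contradiction.

Finally, suppose that $E$ and $E^*$ differ on some set of size at most $\ell$, and let $T$ be minimal among all such sets. Lemma 1 gives $|T|\leqslant2p-1$. By what has just been proved, $|A\cup T|>\ell\geqslant3p-3$. Hence $|A|=p-1$, $|T|=2p-1$ and $A\cap T=\emptyset$.

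Choose $a\in A$. The functionals differ on $T\cup\{a\}$, which has $2p\leqslant\ell$ elements. They agree once any $i\in T$ is removed, because $A\cup(T\setminus\{i\})$ contains $A$ and has $3p-3$ elements. Lemma 1 gives $2p-1+\dim U_{\{a\}}\leqslant2p$, contradicting (A3). □

*Proof of Theorem* 3. The first inequality is immediate. Suppose that the second fails for $\alpha=1/\nu$, for every $\nu=1,2,\ldots$. Then there are distributions $\Phi^\nu$, of dimensions $k_\nu$, such that
$$
\delta_{\rm loc}(\Phi^\nu)<(\varepsilon_\nu)^\nu,\qquad\text{where}\quad\varepsilon_\nu=\tfrac12\delta_{\rm glob}(\Phi^\nu)\in(0,\tfrac12].
$$
We apply the Proposition over a field in which the local errors vanish but the global errors do not. The construction of the field is that of Lightstone & Robinson (1975).

Fix a nonprincipal ultrafilter on the positive integers, and say that a property holds for most $\nu$ if it holds on a set in the ultrafilter. Call a real sequence $(a_\nu)$ *moderate* if, for some integer $c$, $|a_\nu|\leqslant\varepsilon_\nu^{-c}$ for most $\nu$. Call it *negligible* if, for every $c$, $|a_\nu|\leqslant\varepsilon_\nu^c$ for most $\nu$. The moderate sequences form a ring containing the bounded ones, and the negligible sequences form an ideal. A moderate sequence that is not negligible has a moderate reciprocal, defined for most $\nu$. The quotient $K$ is therefore a field. It is ordered by declaring the classes of nonnegative sequences to be nonnegative. The sequence $\{(\varepsilon_\nu)^\nu\}$ is negligible, and $(\varepsilon_\nu)$ is not.

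Let $\mathcal I$ consist of the sequences $(i_\nu)$ with $1\leqslant i_\nu\leqslant k_\nu$, and let $\Omega$ be the ordered set of real sequences. In both cases we identify sequences that agree for most $\nu$. Let $\mathcal F_i$ be the $K$-span of the constant 1 and the indicators of the sets $(-\infty,x]\subset\Omega$, for $x\in\Omega$. These functions are linearly independent.

A finite set $S\subseteq\mathcal I$ corresponds to a sequence of sets $S_\nu$. Any sequence of distribution functions on the $S_\nu$ defines a linear functional on $\mathcal F_S$, by evaluating along sequences of arguments and passing to $K$. In one dimension this functional is a state, since a nonnegative step function is a nonnegative combination of indicators of intervals. Let $E$ be the consistent family of functionals defined by the $\Phi^\nu$.

For $|S|\leqslant\ell$, choose $p$-mixtures on $S_\nu$ within $(\varepsilon_\nu)^\nu$ of $\Phi^\nu_{S_\nu}$. They define the same functional as $\Phi^\nu_{S_\nu}$. After classes with negligible weights are discarded, they give a representation of $E$ on $S$. The Proposition therefore applies. We use it with the representation on $S_0$ obtained in this way.

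Each resulting $w_j$ is a finite combination of products of indicators. Choosing representatives of its coefficients and thresholds gives real step functions $w_j^\nu$. For coordinates $i$ outside $(S_0)_\nu$ put
$$
H_{ji}^\nu(x)=\int w_j^\nu(y)\,I(y_i\leqslant x)\,d\Phi^\nu(y).
$$
This function is right-continuous and tends to 0 at $-\infty$. Its limit at $+\infty$ does not depend on $i$, and differs negligibly from 1. Moreover, the sequence
$$
d_{j\nu}=\max_i\,\sup_{x\leqslant x'}\{H_{ji}^\nu(x)-H_{ji}^\nu(x')\}
$$
is negligible, the maximum over an empty set being taken as 0. Otherwise, choosing $i_\nu$, $x_\nu$ and $x'_\nu$ to attain at least half this value would give an interval to which the state $h\mapsto E(w_jh)$ assigns negative mass. Hence, for most $\nu$,
$$
F_{ji}^\nu(x)=\sup_{y\leqslant x}H_{ji}^\nu(y)\Big/\sup_yH_{ji}^\nu(y)
$$
is a distribution function, and $\max_i\|F_{ji}^\nu-H_{ji}^\nu\|$ is negligible.

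Form a $k_\nu$-variate $p$-mixture $G^\nu$ using these marginals outside $(S_0)_\nu$. Inside $(S_0)_\nu$ use the marginals of the retained classes, and rescale their weights to sum to 1. The sequence $G^\nu$ defines the extended representation in the Proposition, and so agrees with $E$ on every set of size at most $\ell$. Thus $\Phi^\nu_{T_\nu}(x_\nu)-G^\nu_{T_\nu}(x_\nu)$ is negligible for every sequence of sets $T_\nu$ of size $\ell$ and every sequence of points $x_\nu$. However, $\delta_{\rm glob}(\Phi^\nu)=2\varepsilon_\nu$, so $T_\nu$ and $x_\nu$ can be chosen to make this difference at least $\varepsilon_\nu$ in absolute value. This contradiction completes the proof. □
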